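# A Short Proof that the Graphoid Laws Are Complete for Lists of Causes

Claude

*Autonomous unpublished manuscript*

**Abstract:** For any list of causes over finitely many variables, each with a finite range of at least four values, this paper writes down one ranking function and one strictly positive probability measure whose conditional independencies are exactly those derivable from the list. This proves the completeness theorem of Spohn (1994), his Theorem 9, together with the three theorems on which he bases it. The proof is self-contained and uses no d-separation, paths, products of models, or generic parameters. A three-step derivation of his Theorem 11 is added at the end.

For about a decade it seemed that a handful of elementary laws might exhaust the logic of conditional probabilistic independence. Studený (1989) showed that they do not. They are sufficient, however, when the premises specify the causes of each variable among its predecessors. Spohn (1994), surveying the field, ranks this as the most important of the partial completeness results, and in his Theorem 9 he states it for probability measures and ranking functions alike.

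The usual way to this theorem is long. Verma and Pearl (1990) identify the statements derivable from the list with those satisfying a graphical criterion, d-separation. For each statement violating the criterion, Geiger and Pearl (1990) choose a suitably minimal connecting path, analyze the further paths attached to it, and build a counter-model on the pruned graph. They then multiply all these counter-models together. For ranking functions a different construction is needed, which is due to Hunter (1991). Later probabilistic proofs replace the product by a genericity argument, but they still need a counter-model for each statement.¹

I shall show that one explicit model does all of this work. If an independency holds in that model, a certain coloring of the variables must exist, and the coloring tells us how to derive the independency from the list.

Let $I=\{X_1,\dots,X_n\}$, $n\ge 1$, be a set of variables with finite ranges, and let $\Omega$ be the product of these ranges. For $K\subseteq I$, a *$K$-state* is an event fixing the values of the variables in $K$. Sets occurring together in an independence statement are always disjoint. Juxtaposition denotes union for sets of variables and intersection for events, and braces around single variables are dropped.

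**Definition 1:** A *natural conditional function* (NCF), or ranking function, is a function $\kappa:\Omega\to\{0,1,2,\dots\}$ that attains the value 0. For a non-empty event $A$, $\kappa(A)$ is the minimum of $\kappa$ on $A$. For a probability measure $P$ and an NCF $\kappa$, we write $K\perp_P L\,/\,M$ and $K\perp_\kappa L\,/\,M$ iff, respectively,

$$P(ABC)\,P(C)=P(AC)\,P(BC),\qquad \kappa(ABC)+\kappa(C)=\kappa(AC)+\kappa(BC)$$

for all $K$-states $A$, $L$-states $B$, and $M$-states $C$. An empty condition $M$ is omitted.

The laws in question, named by Pearl and Paz (1985), are collected in

**Definition 2:** A ternary relation $\perp$ among disjoint subsets of $I$ is a *semi-graphoid* iff it obeys (G1–5), and a *graphoid* iff it obeys (G1–6):

(G1) if $K\perp L\,/\,M$, then $L\perp K\,/\,M$;

(G2) $J\perp\emptyset\,/\,M$;

(G3) if $J\perp KL\,/\,M$, then $J\perp K\,/\,M$;

(G4) if $J\perp KL\,/\,M$, then $J\perp K\,/\,LM$;

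(G5) if $J\perp K\,/\,LM$ and $J\perp L\,/\,M$, then $J\perp KL\,/\,M$;

(G6) if $J\perp K\,/\,LM$ and $J\perp L\,/\,KM$, then $J\perp KL\,/\,M$.

I shall use (G1) tacitly. The only background fact we need is classical (Dawid 1979, Spohn 1980), and its short proof is included in the appendix:

**Theorem 1:** If $P$ is strictly positive, then $\perp_P$ is a graphoid.

Now put $I_k=\{X_1,\dots,X_k\}$ and $I_0=\emptyset$.

**Definition 3:** A *list of causes* assigns to each $X_k$ a set $D_k\subseteq I_{k-1}$. We call $D_k\cup\{X_k\}$ the *family* of $X_k$. Read as a list of *total* causes, it consists of the statements

$$X_k\perp I_{k-1}-D_k\;/\;D_k. \tag{T}$$

Read as a list of *direct* causes, it is associated with the statements

$$X_k\perp X\;/\;I_{k-1}-X\qquad\text{for }X\in I_{k-1}-D_k. \tag{D}$$

Let $\perp_s$ be the least semi-graphoid containing (T), $\perp_g$ the least graphoid containing (T), and $\perp_d$ the least graphoid containing (D).

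As Spohn observes, $\perp_g$ and $\perp_d$ coincide. Indeed, (T) yields (D) by (G4). Conversely, (D) yields $X_k\perp U\,/\,I_{k-1}-U$ for every $U\subseteq I_{k-1}-D_k$: start with (G2), and add one variable at a time to $U$ by (G6).

To build the model, suppose that each range has at least four values, and let $q$ be the size of the largest range.² In each range call one value *red*, a second *blue*, a third *blank*, and all the others *purple*. Thus each $\omega\in\Omega$ is a coloring of the variables.

**Definition 4:** The variable $X_k$ is *faulty* in $\omega$ iff it is not purple, although its family contains a purple variable or contains both a red and a blue one. Its *cost* $c_k(\omega)$ is 1 for being blank plus 1 for being faulty. With $\varepsilon=q^{-5n}$, put

$$\kappa(\omega)=\sum_{k=1}^n c_k(\omega),\qquad P(\omega)=\prod_{k=1}^n\frac{\varepsilon^{c_k(\omega)}}{z_k(\omega)},$$

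where $z_k(\omega)$ is the sum of $\varepsilon^{c_k}$ over all values of $X_k$, the other variables being fixed as in $\omega$.

So $\kappa$ just counts blanks and faults. It is an NCF, since the all-red coloring has neither. Our main result is

**Theorem 2:** Let a list of causes be given over finitely many variables, each with a finite range of at least four values. Then the $P$ of Definition 4 is a strictly positive probability measure, and

$$\perp_s\;=\;\perp_g\;=\;\perp_d\;=\;\perp_P\;=\;\perp_\kappa .$$

The equations $\perp_d=\perp_P=\perp_\kappa$ give Spohn's Theorem 9. The equations $\perp_s=\perp_P$, $\perp_s=\perp_\kappa$, and $\perp_s=\perp_g$ give his Theorems 6, 7, and 8.

The proof, given in the appendix, is a single circle of inclusions,

$$\perp_s\;\subseteq\;\perp_g\;\subseteq\;\perp_P\;\subseteq\;\perp_\kappa\;\subseteq\;\perp_s ,$$

of which only the last is not routine. Its idea is this. Suppose that $M$ is blank. Then it costs nothing extra to make $K$ red, since we may make everything outside $M$ red. Likewise, it costs nothing extra to make $L$ blue. Independence says that it then costs nothing extra to do both. Hence red and blue can be kept apart by $M$ alone, and this is just what a derivation of $K\perp L\,/\,M$ requires.³

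Let us finally turn to the result that Spohn derives at greatest length, his Theorem 11. It concerns the following law, which he establishes for strictly positive measures and for NCFs:

(S5) If $L\perp L'\,/\,KK'M$, then any three of $K\perp K'\,/\,M$, $\;K\perp K'\,/\,LM$, $\;K\perp K'\,/\,L'M$, and $K\perp K'\,/\,LL'M$ imply the fourth.

His theorem says that (G1–6) and (S5) entail a family of laws (S3) about cycles of variables, due to Geiger and Pearl (1988). It is easier to prove more:

**Theorem 3:** Let $\perp$ be a graphoid obeying (S5). Let $Y_0,\dots,Y_{m-1}$ be $m\ge4$ distinct variables, indexed modulo $m$, and let $R_i$ consist of all of them except $Y_{i-1},Y_i,Y_{i+1}$. Suppose that for each $i$

(a) $Y_i\perp R_i\,/\,Y_{i-1}Y_{i+1}$,

(b) $Y_{i-1}\perp Y_{i+1}\,/\,Y_i$,

(c) $Y_{i-1}\perp Y_{i+1}$.

Then $Y_i\perp R_i$ for each $i$.

The law (S3) has the same premises, with $m$ even, and concludes that each variable is independent of the set of all other variables whose index has the same parity. This set is contained in $R_i$, so (S3) follows by (G3). For $m=2$ there is nothing to prove. The derivation in the appendix needs no induction and applies (S5) only once for each variable.⁴

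To summarize: the completeness theorem for lists of causes rests on a count of blanks and faults and on one induction along the list. The same count serves for ranking functions and for probabilities, and for all independence statements at once. The cycle laws, for their part, follow from (G1–6) and (S5) in three steps, however long the cycle may be.

## Appendix

***Proof of Theorem 1:*** Let $p_U(\omega)$ be the probability of the $U$-state containing $\omega$. Then $K\perp_P L\,/\,M$ means $p_{KLM}\,p_M=p_{KM}\,p_{LM}$. This holds iff $p_{KLM}=gh$ for some $g$ depending only on $KM$ and some $h$ depending only on $LM$. For one direction, take $g=p_{KM}$ and $h=p_{LM}/p_M$. For the other, let $g'$ and $h'$ result from summing $g$ over $K$ and $h$ over $L$; then $p_{KM}=gh'$, $p_{LM}=g'h$, and $p_M=g'h'$.

This criterion gives (G1), (G2), and (G4) at once, and (G3) by summing over $L$. For (G5) and (G6), consider $r=p_{JKLM}/p_{KLM}$. The premises of (G5) give $r=p_{JLM}/p_{LM}=p_{JM}/p_M$. Those of (G6) give $r=p_{JLM}/p_{LM}=p_{JKM}/p_{KM}$, so that $r$ depends neither on $K$ nor on $L$. In both cases $r$ depends only on $JM$, and the criterion applies to $p_{JKLM}=r\,p_{KLM}$. ∎

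***Proof of Theorem 2:*** We already know that $\perp_g=\perp_d$, and $\perp_s\subseteq\perp_g$ is trivial. Three inclusions remain.

*(1) $\perp_g\subseteq\perp_P$.* The factor $\varepsilon^{c_k}/z_k$ is positive, depends only on the family of $X_k$, and sums to 1 over the values of $X_k$. Summing out $X_n,X_{n-1},\dots$ in turn shows that $P$ is a strictly positive probability measure and that this factor is the conditional probability of $X_k$ given $I_{k-1}$. Hence $P$ satisfies (T), and the inclusion follows from Theorem 1.

*(2) $\perp_P\subseteq\perp_\kappa$.* A purple variable costs nothing, so $1\le z_k\le q$. Since $\Omega$ has at most $q^n$ members, every non-empty event $E$ satisfies

$$q^{-n}\varepsilon^{\kappa(E)}\le P(E)\le q^{n}\varepsilon^{\kappa(E)} .$$

Let $A,B,C$ be states of disjoint sets with $P(ABC)P(C)=P(AC)P(BC)$. Put $a=\kappa(ABC)+\kappa(C)$ and $b=\kappa(AC)+\kappa(BC)$. The common value of the two products is within a factor $q^{2n}$ of both $\varepsilon^a$ and $\varepsilon^b$. Thus $q^{5n|a-b|}\le q^{4n}$, and since $a$ and $b$ are integers, $a=b$.

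*(3) $\perp_\kappa\subseteq\perp_s$.* Assume $K\perp_\kappa L\,/\,M$. Let $A$ say that all of $K$ is red, $B$ that all of $L$ is blue, and $C$ that all of $M$ is blank. Each $\omega\in C$ has $\kappa(\omega)\ge|M|$, with equality iff it has no faults and no blanks outside $M$. Equality is attained by making all of $I-M$ red, and also by making all of it blue. Therefore

$$\kappa(C)=\kappa(AC)=\kappa(BC)=|M|,$$

and our assumption gives $\kappa(ABC)=|M|$. So there is a coloring without faults in which $K$ is red, $L$ is blue, and exactly $M$ is blank. Fix such a coloring.

Let $K_k$, $L_k$, and $M_k$ be the sets of all red, blue, and blank variables in $I_k$. We show by induction that

$$K_k\perp_s L_k\,/\,M_k. \tag{$*$}$$

For $k=0$ this is (G2). Assume it for $k-1$. If $X_k$ is purple, none of the three sets changes. Otherwise, since $X_k$ is not faulty, its family contains only red and blank variables, or only blue and blank ones. By symmetry we may assume the former. Then $D_k\subseteq K_{k-1}M_{k-1}$, and (T) yields, by (G3) and (G4),

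$$X_k\perp_s L_{k-1}\,/\,K_{k-1}M_{k-1}.$$

By (G5), this and the induction hypothesis give

$$K_{k-1}X_k\perp_s L_{k-1}\,/\,M_{k-1}.$$

If $X_k$ is red, this is $(*)$. If $X_k$ is blank, (G4) moves it into the condition, and we again have $(*)$.

Finally, $K\subseteq K_n$, $L\subseteq L_n$, and $M=M_n$. So $(*)$ for $k=n$ and (G3) give $K\perp_s L\,/\,M$. ∎

***Proof of Theorem 3:*** Every graphoid obeys the following rule for dropping a variable $Y$ from the condition:

(R) If $X\perp ZT\,/\,YM$, $\;Y\perp T\,/\,XZM$, and $X\perp Z\,/\,M$, then $X\perp ZT\,/\,M$.

Indeed, the first premise gives $X\perp T\,/\,YZM$ by (G4). With the second, (G6) gives $XY\perp T\,/\,ZM$, and so $X\perp T\,/\,ZM$ by (G3). With the third, (G5) gives the conclusion.

Write $i$ for $Y_i$. By rotational symmetry it suffices to show $0\perp R_0$. Note that $-1,0,1,2$ are distinct.

First, (a) and (G3) give $1\perp -1\,/\,\{0,2\}$ and $0\perp2\,/\,\{1,-1\}$. We also have $0\perp 2\,/\,1$ by (b) and $0\perp2$ by (c). Hence (S5), with $K,K',L,L'=0,2,1,-1$ and $M=\emptyset$, yields

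$$0\perp 2\;/\;{-1}.$$

Second, apply (R) with $X,Y,Z=0,1,2$, with $T=R_0-\{2\}$, and with $M=\{-1\}$. The first premise is (a) for 0. The second follows by (G4) from (a) for 1, because $R_1=T\cup\{-1\}$. The third has just been proved. We obtain

$$0\perp R_0\;/\;{-1}.$$

Third, apply (R) with $X,Y,Z=0,-1,-2$, with $T=R_0-\{-2\}$, and with $M=\emptyset$. The first premise has just been proved. The second follows by (G3) from (a) for $-1$, because $T\subseteq R_{-1}$. The third is (c) for $-1$. We obtain $0\perp R_0$. ∎

## Notes

¹ See Spirtes et al. (1993) for normal and Meek (1995) for discrete distributions. Boeken et al. (2026) treat general ranges; their Lemma 2 takes the individual counter-models from Meek, and their note 5 records a later repair of his argument. These works also show that the desired measures are typical, which I do not reprove. For Hunter's proof I rely on the description in Spohn (1994), note 19.

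² The theorems reported by Spohn leave the choice of ranges to the construction. Geiger and Pearl's product enlarges the ranges, and Spohn's note 20 accepts normal distributions as well. So the case of four values already gives those theorems in full. For probabilities, Meek obtains even binary variables; I make no claim about prescribed ranges of two or three values.

³ Several ingredients are old. The induction along the list is the familiar one behind the soundness of d-separation; cf. Verma and Pearl (1990) and Lauritzen et al. (1990). Splitting an ancestral set into two sides that share no family is a form of the latter authors' moralization criterion, and a partition version appears in Henson et al. (2014). Reading ranks as orders of magnitude of probabilities goes back to Spohn (1988). What I have not found elsewhere is the model of Definition 4 and the use of a single rank equation to produce the partition.

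⁴ The first of the three steps is an instance of statement (e) in Spohn's proof. The rule (R) replaces his induction over arcs of the cycle, his repeated contraction over the even indices, and his second round of (S5).
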